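# A Tight Dwell-Time Trade-off for Leader Selection under Link Noise in Switching Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leaders for a multi-agent system with a switching topology can be selected by minimizing the steady-state error that link noise would cause in each topology separately. This approach, due to Clark, Bushnell and Poovendran, presumes that switching is slow. We determine how slow it must be for their degree-normalized dynamics. Consider $n$ agents, connected undirected topologies with link variances at least one, a leader set with steady-state error at most $\alpha$ in every topology, and a dwell time $\tau\ge0$. For large $n$ and $3n\le\alpha\le n^2$, the largest possible mean-square error of the switched system is

$$\exp\Theta\Big(\log n+\big(n\alpha\min\{1,\tfrac{\log n}{\tau}\}\big)^{1/3}\Big),$$

and two alternating topologies suffice for the lower bound. In this range, polynomial error is guaranteed exactly when $\tau=\Omega(n\alpha/\log^2n)$. We also construct networks in which every leader set that is optimal for the steady-state metrics has superpolynomial error, although one well-placed leader has polynomial error. As a by-product, we find the worst-case hitting time of a continuous-time simple random walk on connected graphs that switch with dwell time $\tau\ge n^{\varepsilon}$, up to a constant factor in the exponent.

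## I. Introduction

In a leader-follower multi-agent system, a few agents hold prescribed states, and the others adjust their states from noisy measurements of their neighbors. The resulting error depends on which agents lead. Clark, Bushnell and Poovendran [1] proved that on a fixed topology $G$ the steady-state mean-square error $R(S|G)$ is a supermodular function of the leader set $S$. This yields greedy selection algorithms with provable guarantees.

The framework of [1] also covers networks that change. For predefined topologies, it selects leaders by the average or the maximum of the values $R(S|G_i)$. For arbitrarily varying topologies, it assumes that each one lasts long enough for the system to approach steady state. In both cases the guarantees concern frozen topologies. They do not say how long is long enough, or what a small value of $R(S|G_i)$ is worth when switching is faster.

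These questions matter because of the link weights. In [1], each follower forms a best linear unbiased estimate, and so divides by its current weighted degree. A change of topology therefore changes the stationary distribution of the associated random walk. Repeated changes can drive the walk away from the leaders.

We determine what the frozen-topology metric guarantees. Let $\mathcal R(n,\alpha,\tau)$ be the largest asymptotic mean-square error of a system of $n$ agents in which every topology is connected, has link variances at least one, satisfies $R(S|G)\le\alpha$, and is held for at least $\tau$ time units. For large $n$, $3n\le\alpha\le n^2$ and all $\tau\ge0$, we prove

$$\log\mathcal R(n,\alpha,\tau)=\Theta\Big(\log n+\big(n\alpha\min\{1,\tfrac{\log n}{\tau}\}\big)^{1/3}\Big).\tag{1}$$

The range of $\alpha$ runs from constant error per agent to the order of the largest error possible with unit variances. For example, constant error per agent in every topology and a dwell time of $n$ still permit an error of $\exp\Theta((n\log n)^{1/3})$.

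Our contributions are the following.

- We prove the upper bound in (1) for any leader set and any number of topologies (Theorem 1).
- We construct two topologies whose periodic alternation gives the lower bound in (1) (Theorem 2).
- We show that even an exact solution of the selection problems of [1] for predefined topologies can choose badly. With a fixed budget $k$ and $\tau=n^{3-\varepsilon}$, $0<\varepsilon<3$, its error can exceed $\exp(n^{\varepsilon/3})$ while a single leader achieves polynomial error (Theorem 3).
- We show that the worst-case hitting time of a continuous-time simple random walk on connected graphs with dwell time $\tau\ge n^\varepsilon$ is $\exp\Theta(\log n+n(\log n/\tau)^{1/3})$ (Corollary 2).

Section II discusses earlier work, and Section III sets up the model. Sections IV and V prove the upper and lower bounds. Section VI draws the consequences, and Section VII concludes. Three proofs are deferred to the appendices.

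## II. Related Work

The relation between steady-state error and effective resistance is due to Barooah and Hespanha [2]. Leader selection on a static graph has been treated by greedy methods [1], [3], [5], [6] and by convex relaxation [4], and it is NP-hard [5], [6]. Under switching, leaders have also been selected for convergence error [7] and for tracking conditions [8]. Cen, Srivastava and Leonard [9] derive expressions for the noise error of a given Markov-switching network. Our question is the extremal one: how large the error can be when only the steady-state errors and the dwell time are known.

The standard dwell-time argument [10] settles very slow switching. In the notation of Section III, the Lyapunov function $\xi^TD_f\xi$ of the noiseless system decays at rate at least $1/(n\alpha)$ and grows by a factor of at most $2n\alpha$ at a switch. Hence $\tau\ge2n\alpha\log(2n\alpha)$ gives polynomial error. Formula (1) places the true threshold lower by a factor of order $\log^3n$ and gives the growth of the error everywhere below it.

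The closest earlier results concern random walks on evolving graphs. Avin, Koucký and Lotker [11] showed that hitting and cover times can be exponential when degrees change. They also gave a slowed-down example, in which one change every $n^{1-\varepsilon}$ steps forces cover time $2^{\Omega(n^\varepsilon)}$. At that rate of change our exponent has order $n^{(2+\varepsilon)/3}\log^{1/3}n$, and our bound stays superpolynomial for all $\tau=o(n^3/\log^2n)$. Olshevsky and Tsitsiklis [12] gave a short proof of an exponential lower bound for consensus, which they credit to Cao, Spielman and Morse. When all topologies share a stationary distribution, bounds comparable to the static ones hold [11]–[14]. We know of no earlier matching bounds in terms of the dwell time or of $R(S|G)$.

Several ingredients are borrowed. Creating drift by exchanging the roles of high-degree and low-degree vertices is the idea of [11], [12], and is an instance of the ratchet effect [15]. Delaying a walk with a clique and a path goes back to the lollipop graph [16]. The upper bound uses a level-set test function of Nash-Williams type [17] and, in the spirit of Moser [18], the logarithm of a positive supersolution.

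## III. Preliminaries and Background

Logarithms are natural, and inequalities between vectors are entrywise. The letters $c$, $C$ and $n_0$ denote positive absolute constants, which we do not optimize.

### A. System Model

Let $V=\{1,\dots,n\}$. A *topology* $G$ is a connected undirected graph on $V$ with a noise variance $\nu_{uv}\ge1$ on each link. The bound $\nu_{uv}\ge1$ fixes the unit of error, since scaling all variances scales all errors by the same factor.

Put $c_{uv}=1/\nu_{uv}$ on links and $c_{uv}=0$ elsewhere. Let $D_u=\sum_vc_{uv}$ and $P(u,v)=c_{uv}/D_u$. With $D=\operatorname{diag}(D_u)$, the weighted Laplacian is $L=D(I-P)$.

The leaders form a nonempty proper subset $S$ of $V$, and the subscript $f$ denotes restriction to the followers. All topologies share one desired state. In the model of [1, Sec. III and App. A], the deviation $\xi$ of the followers from that state satisfies

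$$d\xi=-(I-P_{ff})\,\xi\,dt+D_f^{-1/2}\,dB,\tag{2}$$

where $B$ is a standard Brownian motion.

A *switching signal* $\sigma=(G_t)_{t\ge0}$ is a deterministic, piecewise constant choice of topology, with finitely many switches in bounded intervals. In (2), $P$ and $D$ are those of $G_t$. The signal has *dwell time* $\tau$ if each topology is held for at least $\tau$ time units. Thus $\tau=0$ allows arbitrary switching, and we then read $\min\{1,a/\tau\}$ as $1$.

### B. Quantifying System Error

The steady-state error on a fixed topology is $R(S|G)=\frac12\operatorname{Tr}L_{ff}^{-1}$ [1, Thm. 1]. Following [1], we write $R_{worst}(S)$ and $R_{avg}(S)$ for its maximum and its average over the topologies in use.

**Definition 1.** The *switched error* is

$$R_{sw}(S,\sigma)=\limsup_{t\to\infty}\mathbf E\|\xi(t)\|_2^2,\qquad \xi(0)=0.$$

We let $\mathcal R(n,\alpha,\tau)$ be its supremum over all $S$ and all signals with dwell time $\tau$ such that $R(S|G_t)\le\alpha$ for every $t$.

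For a constant signal, $R_{sw}(S,\sigma)=R(S|G)$.

### C. Resistances and Random Walks

Give each link the resistance $\nu_{uv}$. Then $(L_{ff}^{-1})_{vv}$ is the effective resistance between $v$ and $S$. We use three standard facts [17, Ch. 2]: effective resistance is the least energy of a unit flow, it satisfies the triangle inequality, and it does not increase when links or leaders are added.

If $\psi$ vanishes on $S$, the Cauchy–Schwarz inequality gives

$$\psi_v^2\le(L_{ff}^{-1})_{vv}\sum_{\{u,w\}}c_{uw}(\psi_u-\psi_w)^2.\tag{3}$$

Take $\psi$ to be the indicator of $v$. If $R(S|G)\le\alpha$, it follows that

$$1/(2\alpha)\le D_v\le n\qquad(v\notin S).\tag{4}$$

The *walk* of a signal jumps at rate one according to the current matrix $P$. Let $\Phi(t,s)$ be the state transition matrix of (2), and let $\varphi(t,s)$ be its largest row sum. The matrix $\Phi(t,s)$ is nonnegative. Its $u$th row sum is the probability that a walk started at $u$ avoids $S$ while running through the topologies of $[s,t]$ in reverse order. In particular, $\varphi\le1$ and $\varphi(t',s)\le\varphi(t',t)\varphi(t,s)$ for $s\le t\le t'$.

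**Lemma 1.** If $R(S|G_s)\le\alpha$ for all $s$, then

$$\frac1{n^2}\int_0^t\varphi(t,s)^2\,ds\le\mathbf E\|\xi(t)\|_2^2\le2n\alpha\int_0^t\varphi(t,s)\,ds.\tag{5}$$

*Proof.* By the Itô isometry, $\mathbf E\|\xi(t)\|_2^2=\int_0^t\sum_{u,v}\Phi_{uv}(t,s)^2/D_v(s)\,ds$. Now use (4) and $\varphi^2/n\le\sum_{u,v}\Phi_{uv}^2\le n\varphi$. ∎

## IV. Upper Bound on the Error in Switching Networks

We track how strongly the leaders influence each follower. If some follower is influenced very weakly, a small value of $R(S|G)$ forces a weighted sum of the logarithms of these influences to grow. We then show that this growth outweighs what is lost in each dwell period.

### A. An Inequality for a Static Topology

A *ranking* of a positive vector $u$ is a bijection $\rho:V\to\{1,\dots,n\}$ that lists its entries in nondecreasing order. Define

$$\Psi(u)=\sum_{v\in V}\frac{\log u_v}{\sqrt{\rho(v)}}.$$

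By the rearrangement inequality, $\Psi(u)$ is the minimum of this sum over all bijections. Hence $\Psi$ is nondecreasing in each coordinate. Since $\sum_{i\le n}i^{-1/2}\le2\sqrt n$, we also have $\Psi(au)\le\Psi(u)+2\sqrt n\log a$ for $a\ge1$.

Along a positive, piecewise smooth path, $\Psi(u(t))$ is locally Lipschitz. Wherever it and $u$ are differentiable, it has the same derivative as any sum that attains the minimum. Thus, for almost every $t$ and any ranking $\rho$ of $u(t)$,

$$\frac d{dt}\Psi(u(t))=\sum_v\frac{\dot u_v/u_v}{\sqrt{\rho(v)}}.\tag{6}$$

**Lemma 2.** Suppose that $R(S|G)\le\alpha$. Let $u\in(0,1]^V$ equal $1$ on $S$, let $\rho$ be a ranking of $u$, and put

$$\lambda_v=\max\Big\{\frac{(Pu)_v}{u_v}-1,\,0\Big\},\qquad\Lambda(u)=\sum_{v\notin S}\frac{\lambda_v}{\sqrt{\rho(v)}}.$$

Then

$$\log\frac1{\min_vu_v}\le32\log(2n)+42\big(\alpha\sqrt n\,\Lambda(u)\big)^{1/3}.\tag{7}$$

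Appendix A contains the proof.

### B. The Error Bound

**Theorem 1.** Let $n\ge2$, $\alpha\ge1$, $\tau\ge0$ and $\beta=\log(2n\alpha)$. Then

$$\log\mathcal R(n,\alpha,\tau)\le C\Big(\beta+\big(n\alpha\min\{1,\beta/\tau\}\big)^{1/3}\Big).$$

*Proof.* Note that $\beta>1$. We may assume $\tau\le n\alpha$, because a signal with a larger dwell time also has dwell time $n\alpha$, and the bound is then $O(\beta)$. Put $\kappa=\min\{1,\beta/\tau\}$, and define $\delta$ and $T$ by

$$\log\frac1{2\delta}=34\beta+42(20\,n\alpha\kappa)^{1/3},\qquad T=2n\alpha\Big(\log\frac1\delta+3\Big).$$

For every topology of the signal and every $u$ as in Lemma 2, inequality (7) gives

$$\min_vu_v\le2\delta e^{2\beta}\quad\Longrightarrow\quad\Lambda(u)\ge20\kappa\sqrt n.\tag{8}$$

We will show that

$$\varphi(s+T,s)\le1-\delta\qquad\text{for all }s\ge0.\tag{9}$$

Given (9), we have $\varphi(t,s)\le(1-\delta)^{\lfloor(t-s)/T\rfloor}$. Lemma 1 then gives $R_{sw}\le2n\alpha T/\delta$, which proves the theorem.

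Fix $s$. Let $y(t)$ equal $1$ on $S$ and $\mathbf 1-(1-\delta)\Phi(t,s)\mathbf 1$ on the followers. Then $\delta\le y\le1$, the minimum of $y$ is nondecreasing in time, and $\dot y_v=(Py)_v-y_v$ for $v\notin S$.

If $\min_vy_v(s+T)>2\delta$, then $\varphi(s+T,s)<(1-2\delta)/(1-\delta)\le1-\delta$, as required. Suppose instead that $\min_vy_v\le2\delta$ throughout $[s,s+T]$. Since $\delta\le y\le1$, the total increase of $\Psi(y)$ on any subinterval is at most $2\sqrt n\log(1/\delta)$. We contradict this in two cases.

*Case I – Fast switching, $\tau\le2\beta$.* Here $\kappa\ge1/2$, so $\Lambda(y)\ge10\sqrt n$ by (8). Each follower satisfies $\dot y_v/y_v\ge\lambda_v-1$. By (6), $\Psi(y)$ grows at rate at least $8\sqrt n$. This is impossible for a time $T>\log(1/\delta)$.

*Case II – Slow switching, $\tau>2\beta$.* Divide the time axis into pieces on which the topology is constant and whose lengths lie in $[\tau,2\tau]$. At least $T/(2\tau)-2>\log(1/\delta)$ consecutive pieces lie inside $[s,s+T]$. It suffices to show that $\Psi(y)$ increases by at least $2\sqrt n$ on each of them.

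Shift time so that the piece is $[0,t_1]$. Because $y\le1$, the inequality $\dot y\ge(P-I)y$ holds at the leaders as well as the followers. Hence $y(t_1)\ge e^{(t_1-t)(P-I)}y(t)$. Since $P$ is reversible, its spectral decomposition shows that the $v$th diagonal entry of this exponential is at least $D_v/\sum_wD_w$. For a follower, (4) bounds this ratio below by $1/(2\alpha n^2)\ge e^{-2\beta}$. Therefore

$$y(t)\le e^{2\beta}y(t_1)\qquad(0\le t\le t_1).\tag{10}$$

The entries of $y$ may oscillate, so we pass to the increasing vector $Y(t)=\int_0^ty(t')\,dt'$. For each follower,

$$(PY)_v-Y_v=y_v(t)-y_v(0)\le\dot Y_v.$$

Thus the vector $u=Y(t)/t$ has $\lambda_v\le\dot Y_v/Y_v$. It lies in $(0,1]^V$ and equals $1$ on $S$, and by (10) its minimum is at most $2\delta e^{2\beta}$. By (6) and (8), $\Psi(Y)$ grows at rate at least $20\beta\sqrt n/\tau$. Since $t_1-1\ge\tau/2$,

$$\Psi(Y(t_1))-\Psi(Y(1))\ge10\beta\sqrt n.$$

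From $\dot y\ge-y$ we get $y(0)\le eY(1)$. From (10) and $t_1\le2n\alpha=e^\beta$ we get $Y(t_1)\le e^{3\beta}y(t_1)$. Hence

$$\Psi(y(t_1))-\Psi(y(0))\ge(10\beta-2-6\beta)\sqrt n\ge2\sqrt n.$$

This completes the proof. ∎

## V. Lower Bound from Two Predefined Topologies

We split the agents into two halves. In each topology, one half forms a chain of cliques along which the walk moves slowly. The agents of the other half are leaves, attached $K$ positions further along the chain than their own index. A switch exchanges the two roles, so it typically moves the walk $K$ positions forward.

### A. Construction

The parameters are integers $N\ge2$ and $K\ge12$, a variance $\nu_0\ge1$, and a holding time $\tau$. Put $b=\lfloor n/(4N)\rfloor$ and $\theta=12\tau/(Kb^2)$, and assume

$$b\ge4,\qquad\theta\le b,\qquad4^K\le\min\{e^\tau,\nu_0b\}.\tag{11}$$

Let $(q,r)=(1,\lceil\theta\rceil)$ if $\theta\ge1$, and $(q,r)=(\lfloor1/\theta\rfloor,1)$ otherwise. Then $\theta\le r/q\le2\theta$ and $q(r-1)\le b$. Since $\tau\ge K$, we also have $q\le b^2/12$, and so $\lceil q/b\rceil\le b/3$.

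Cut the list $1,\dots,n$ at the points $\lfloor in/(2N)\rfloor$ into consecutive *cells* $U_1,W_1,\dots,U_N,W_N$. Each cell has between $2b$ and $3b$ agents. The topology $G_1$ has the following links.

1. In each $U_j$, a set $Q_j$ of $b$ agents forms a clique.
2. For $j<N$, there are $q$ *connectors* from $Q_j$ to $Q_{j+1}$. Each is a path of $r$ links whose inner agents lie in $U_j\setminus Q_j$. At most $\lceil q/b\rceil$ connectors start at any agent, and at most $\lceil q/b\rceil$ end there. For $r=1$, use disjoint perfect matchings and one partial matching.
3. Every remaining agent of $U_j$ is a leaf attached to $Q_j$.
4. Every agent of $W_j$ is a leaf attached to $Q_{j^+}$, where $j^+=\min\{j+K,N\}$. No agent receives more than three leaves from the same cell $W_j$.

The links in item 4 have variance $\nu_0$, and all others have variance $1$. The topology $G_2$ is defined in the same way with $U$ and $W$ exchanged. The signal $\sigma$ alternates between $G_1$ and $G_2$, holding each for time $\tau$.

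**Lemma 3.** For every leader set $S$ and $i=1,2$, we have $R(S|G_i)\le\frac n2(6N\theta+3\nu_0)$.

Appendix B contains the proof.

### B. Error of the Switched System

We define a function $f_1$ on $G_1$. For $v\in Q_j$, let $q_v$ be the number of connectors that end at $v$, and put

$$f_1(v)=2^{-j}\Big(1+\frac{3q_v}{rb}\Big)\in[2^{-j},2^{1-j}].$$

Interpolate linearly along the connectors, and give each leaf the value of its neighbor. Then

$$2^{-j-1}\le f_1\le2^{1-j}\ \text{ on }U_j,\qquad2^{-j^+}\le f_1\le2^{1-j^+}\ \text{ on }W_j.\tag{12}$$

Define $f_2$ on $G_2$ in the same way. Let $P_i$ be the transition matrix of $G_i$. Put $\gamma=K/(3\tau)$, so that $e^{\gamma\tau}\le2^{K/2}$.

**Lemma 4.** The following inequalities hold, as do those with the indices $1$ and $2$ exchanged:

$$P_1f_1\le(1+\gamma)f_1,\tag{13}$$

$$e^{\tau(P_1-I)}f_2\le\tfrac12f_1+2^{1-N}\mathbf 1.\tag{14}$$

*Proof.* At leaves and at inner agents of connectors, $P_1f_1=f_1$. For $v\in Q_j$, consider the sum $\sum_wc_{vw}(f_1(w)-f_1(v))$.

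- The clique contributes at most $2^{-j}(3q/(rb)-3q_v/r)$.
- Each of the $q_v$ incoming connectors contributes at most $3\cdot2^{-j}/r$.
- Outgoing connectors contribute at most zero, and leaves contribute zero.

The total is at most $3q2^{-j}/(rb)$. Since $D_v\ge b-1\ge3b/4$,

$$(P_1f_1-f_1)(v)\le\frac{4q}{rb^2}f_1(v)\le\frac4{\theta b^2}f_1(v)=\gamma f_1(v).$$

This proves (13). It follows that $e^{t(P_1-I)}f_1\le2^{K/2}f_1$ for $0\le t\le\tau$.

Let $g$ equal $f_2$ on the cells $W_j$ and zero on the cells $U_j$. By (12) and its counterpart for $f_2$,

$$f_2\le4\cdot2^{-K}f_1+g+2^{1-N}\mathbf 1,\qquad g\le2\cdot2^Kf_1.$$

The vector $P_1g$ vanishes outside the cliques of $G_1$. For $v\in Q_i$, condition (11) gives

$$(P_1g)(v)\le\frac1{\nu_0D_v}\sum_{j\ge i-K}3\cdot2^{1-j}\le\frac{16\cdot2^{K-i}}{\nu_0b}\le16\cdot2^{-K}f_1(v).$$

Now use the variation-of-constants identity

$$e^{\tau(P_1-I)}g=e^{-\tau}g+\int_0^\tau e^{-t}e^{(\tau-t)(P_1-I)}P_1g\,dt.\tag{15}$$

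Since $e^{-\tau}\le4^{-K}$, these estimates give

$$e^{\tau(P_1-I)}f_2\le(4+2+16)\,2^{-K/2}f_1+2^{1-N}\mathbf 1.$$

As $K\ge12$, this implies (14). ∎

Let $X$ be the walk on all of $V$ under the alternating signal, beginning with either topology. Put $F_m=f_i(X_{m\tau})$, where $G_i$ is the topology used on $[m\tau,(m+1)\tau)$. By (14), $\mathbf EF_{m+1}\le\frac12\mathbf EF_m+2^{1-N}$. Hence

$$\mathbf EF_m\le2^{-m}F_0+(1-2^{-m})\,2^{2-N}.\tag{16}$$

**Lemma 5.** Suppose that all leaders lie in cells of index at most $j$, where $j\le N-2K$. Then a walk started in $U_N$ avoids $S$ for time $\tau2^{N-j-2K}$ with probability at least $1/2$, and

$$R_{sw}(S,\sigma)\ge2^{N-j-2K}/n^2.$$

*Proof.* Here $F_0\le2^{1-N}$, so $\mathbf EF_m\le2^{2-N}$ for all $m$. While $G_i$ is in use, $e^{-\gamma t}f_i(X_t)$ is a nonnegative supermartingale by (13). On $S$ we have $f_i\ge2^{-j-K}$. By the maximal inequality, the probability of visiting $S$ during any one holding period is at most

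$$2^{K/2}\,2^{j+K}\,2^{2-N}\le\tfrac12\,2^{j+2K-N}.$$

A union bound over $2^{N-j-2K}$ periods proves the first claim.

If $t$ is a multiple of $\tau$, the signal read backward from $t$ is again alternating. Thus $\varphi(t,s)\ge1/2$ whenever $t-s\le\tau2^{N-j-2K}$. The second claim follows from Lemma 1 and $\tau\ge4$. ∎

### C. Choosing the Parameters

**Theorem 2.** Let $n\ge n_0$ and $3n\le\alpha\le n^2$.

(a) For every $\tau\ge0$, there are topologies $G_1,G_2$, an alternating signal $\sigma$ with dwell time $\tau$, and an agent $s$ such that $R(\{s\}|G_i)\le\alpha$ for $i=1,2$ and

$$\log R_{sw}(\{s\},\sigma)\ge c\Big(\log n+\big(n\alpha\min\{1,\tfrac{\log n}\tau\}\big)^{1/3}\Big).$$

(b) For every $\tau\ge2$, the same holds with all link variances equal to $1$ and with the right-hand side replaced by $c\big(\log n+(n\alpha\log\tau/\tau)^{1/3}\big)$.

*Proof.* Taking both topologies to be the same unit-variance star, led by its center, gives error $(n-1)/2$. This settles all cases in which the claimed exponent is $O(\log n)$. In particular, we may assume $\tau\le n^3$ in (b).

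A signal with a longer dwell time remains admissible, so we make the following choices.

- In (a), replace $\tau$ by $\max\{\tau,\log n\}$, and take $K=\lfloor\frac15\log n\rfloor$ and $\nu_0=\alpha/(3n)$.
- In (b), replace $\tau$ by $\max\{\tau,e^{60}\}$, and take $K=\lfloor\frac15\log\tau\rfloor$ and $\nu_0=1$.

In both cases $12\le K\le\log n$ and $4^K\le e^\tau$. Set

$$N=\Big\lfloor\tfrac1{16}(n\alpha K/\tau)^{1/3}\Big\rfloor.$$

The claimed exponent is $O(N+\log n)$, so we may assume $N\ge20\log n$.

We check (11). Since $K\le\tau$ and $\alpha\le n^2$, we have $N\le n/16$. Hence $b\ge4$ and $b\ge n/(6N)$, and therefore

$$6nN\theta=\frac{72\,nN\tau}{Kb^2}\le\frac{2592\,N^3\tau}{Kn}\le\alpha.$$

In particular, $\theta\le n/(6N)\le b$. In (a),

$$\nu_0b\ge\frac\alpha{18N}\ge\tfrac89(\alpha^2/n)^{1/3}\ge n^{1/3}\ge4^K.$$

In (b), $b\ge(\tau/K)^{1/3}\ge4^K$, because $K\,64^K\le e^{5K}\le\tau$. Thus (11) holds.

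Lemma 3 now gives $R(S|G_i)\le\alpha/2+3n\nu_0/2\le\alpha$ for every leader set. For $s\in U_1$, Lemma 5 gives

$$R_{sw}(\{s\},\sigma)\ge2^{N-1-2K}/n^2\ge2^{N/2}.$$

This proves both parts. ∎

## VI. Consequences

### A. The Dwell Time Required by the Steady-State Metrics

**Corollary 1.** For $n\ge n_0$, $3n\le\alpha\le n^2$ and $\tau\ge0$, formula (1) holds with absolute constants. In this range, $\mathcal R(n,\alpha,\tau)=n^{O(1)}$ if and only if $\tau=\Omega(n\alpha/\log^2n)$.

*Proof.* Here $\beta=\Theta(\log n)$, so Theorems 1 and 2(a) match. The cube root in (1) is $O(\log n)$ exactly when $\tau=\Omega(n\alpha/\log^2n)$. ∎

### B. Choosing up to $k$ Leaders

A large switched error might be unavoidable in a given network. The next theorem shows that it can instead be caused by the selection criterion.

**Theorem 3.** Let $n\ge n_0$, $\tau\ge2$ and $k\ge1$. Put $Z=n(\log\tau/\tau)^{1/3}$, and suppose that $Z\ge Ck^2\log n$. There are two topologies with unit variances and an alternating signal $\sigma$ with dwell time $\tau$ for which the following hold.

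(a) Every leader set $S$ with $|S|\le k$ and

$$R_{worst}(S)\le\Big(1+\frac1{20k}\Big)\min_{1\le|S'|\le k}R_{worst}(S')$$

has $R_{sw}(S,\sigma)\ge e^{cZ/k}$. The same is true with $R_{avg}$ in place of $R_{worst}$.

(b) Some agent $s^*$ has $R_{sw}(\{s^*\},\sigma)\le n^{20}$.

Appendix C contains the proof. The steady-state metrics keep the leaders away from the ends of the chain, while switching carries the walk to one end. Since (a) includes the exact minimizers, a better approximation algorithm for these metrics would not remove the effect.

### C. Random Walks on Slowly Evolving Graphs

Let $\mathcal H(n,\tau)$ be the supremum of the expected hitting time of the rate-one simple random walk. The supremum is over all starting vertices, targets, and signals of connected unweighted graphs on $n$ vertices with dwell time $\tau$.

**Corollary 2.** For $n\ge n_0$ and $\tau\ge2$,

$$c\Big(\log n+n\big(\tfrac{\log\tau}\tau\big)^{1/3}\Big)\le\log\mathcal H(n,\tau)\le C\Big(\log n+n\min\big\{1,\tfrac{\log n}\tau\big\}^{1/3}\Big).$$

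For fixed $\varepsilon>0$ and $\tau\ge n^\varepsilon$, the two sides have the same order.

*Proof.* With unit variances, all resistances are at most $n$, so $R(\{s\}|G)\le n^2$ for every target $s$. A finite stretch of a signal, read backward, is part of a signal with the same dwell time. Hence (9), with $\alpha=n^2$, bounds the expected hitting time by $T/\delta$.

The lower bound follows from the first claim of Lemma 5, with the parameters of Theorem 2(b) and $\alpha=n^2$. When the claimed exponent is $O(\log n)$, take a leaf of a static star as the target instead. ∎

The lower bound also holds in discrete time for the lazy walk $\tilde P_i=(I+P_i)/2$, with integer $\tau$ and $2\tau$ steps per topology. Indeed, (13) gives $\tilde P_if_i\le(1+\gamma/2)f_i$, and (15) is replaced by

$$\tilde P_1^{2\tau}g=4^{-\tau}g+\sum_{m=0}^{2\tau-1}2^{-m-1}\tilde P_1^{\,2\tau-1-m}P_1g.$$

The proofs of (14) and of the first claim of Lemma 5 are otherwise unchanged.

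## VII. Conclusions

We have determined, up to a constant factor in the exponent and for $3n\le\alpha\le n^2$, what a bound $\alpha$ on the steady-state errors guarantees for the switched system of [1]. The guarantee is polynomial once the dwell time reaches order $n\alpha/\log^2n$. Below that threshold it deteriorates as in (1), and optimal leaders for the steady-state metrics can be far from optimal for the switched error.

Some cases remain open. Our lower bound does not cover $\alpha$ outside the stated range. For unit variances and $\tau=n^{o(1)}$, our exponents can differ by a factor of up to $\log^{1/3}n$. The construction also uses large cliques and rewires many links at each switch, so bounded-degree or geometric networks may admit better guarantees.

## Appendix A: Proof of Lemma 2

Put $z_v=\sqrt{u_v}$, $h_v=-\log z_v$ and $H=\max_vh_v$. The left side of (7) is $2H$, and we may assume $H>0$. For a follower $v$, let $\mu_v=\sqrt{1+\lambda_v}-1$. By Jensen's inequality and the identity $2\mu_v+\mu_v^2=\lambda_v$,

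$$(Pz)_v\le(1+\mu_v)z_v,\qquad\mu_v\le\lambda_v,\qquad\mu_v^2\le\lambda_v.\tag{17}$$

For $0<x<H$, define the number of agents beyond level $x$ and the normalized current across it:

$$m(x)=|\{v:h_v>x\}|,\qquad J(x)=e^x\sum_{w,v:\ h_w\le x<h_v}c_{wv}(z_w-z_v).$$

Since $G$ is connected and $h=0$ on $S$, we have $J(x)>0$.

*Step 1 – A small error forces a large current.* Fix a follower $a$, and put $\psi_v=\int_0^{\min\{h_v,h_a\}}dx/J(x)$. If $h_w<h_v$, the Cauchy–Schwarz inequality and $\int_{h_w}^{h_v}e^{-x}dx=z_w-z_v$ give

$$(\psi_v-\psi_w)^2\le(z_w-z_v)\int_{h_w}^{h_v}\frac{e^x\,\mathbb 1\{x<h_a\}}{J(x)^2}\,dx.$$

Multiply by $c_{wv}$ and sum over the links. The right side becomes $\int_0^{h_a}dx/J=\psi_a$. By (3), $\psi_a\le(L_{ff}^{-1})_{aa}$. Summing over $a$ yields

$$\int_0^H\frac{m(x)}{J(x)}\,dx\le2\alpha.\tag{18}$$

*Step 2 – Smoothing the count.* Let $\ell(t)=1/(1+e^{-t/4})$. Since $\ell'=\ell(1-\ell)/4$, we have

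$$\ell'\le\ell/4,\qquad|\ell''|\le\ell'/4,\qquad\ell'(t)\ge e^{-|t|/4}/16,$$

and also $\ell(t)\le8\ell'(t)$ for $t\le0$. For real $x$, define

$$M(x)=\sum_{v\in V}\ell(h_v-x),\qquad\eta(x)=-M'(x),\qquad\omega(x)=\frac1{\eta(x)\sqrt{M(x)}}.$$

The logarithmic derivative of $\omega$ has absolute value at most $1/4+1/8$, so

$$\omega(x)\le e^{|x-x'|/2}\,\omega(x')\qquad\text{for all }x,x'.\tag{19}$$

At least $\rho(v)$ agents $w$ have $h_w\ge h_v$, and $M\le n$. Hence

$$M(h_v)\ge\frac{\rho(v)}2,\qquad\int_0^H\frac\eta{\sqrt M}\,dx\le2\sqrt n,\qquad\int_0^H\frac\eta M\,dx\le\log(2n).\tag{20}$$

We also have $M\le m+8\eta$, so $\eta/M>1/16$ wherever $M>2m$. By (20), the set $\mathcal X=\{x\in(0,H):M(x)\le2m(x)\}$ has measure

$$|\mathcal X|\ge H-16\log(2n).\tag{21}$$

*Step 3 – A large current forces growth.* Let $A=\int_0^H\omega J\,dx$. We claim that

$$A\le1100\,\Lambda(u).\tag{22}$$

Write $\Delta_{vw}=|h_v-h_w|$. A link with $h_v-h_w\ge1$ contributes to $A$ the amount

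$$c_{wv}(z_w-z_v)\int_{h_w}^{h_v}\omega(x)e^x\,dx\ge\tfrac16\,c_{wv}\,e^{\Delta_{vw}/2}\max\{\omega(h_v),\omega(h_w)\}.$$

To see this, use $z_w-z_v\ge z_w/2$ and restrict the integral to $[h_v-1,h_v]$. There $z_we^x\ge e^{\Delta_{vw}-1}$, and (19) loses a factor of at most $e^{\Delta_{vw}/2}$. Each link has two ends, so

$$\sum_v\omega(h_v)\sum_{w:\ \Delta_{vw}\ge1}c_{vw}e^{\Delta_{vw}/2}\le12A.\tag{23}$$

Next we bound $A$ from above. Every agent with $h_v>x$ is a follower, and the terms from links between two such agents cancel. By (17),

$$J(x)=e^x\sum_{v:\ h_v>x}D_v\big((Pz)_v-z_v\big)\le\sum_{v:\ h_v>x}e^{x-h_v}D_v\mu_v.$$

Multiplying by $\omega(x)$, applying (19) and integrating gives

$$A\le2\sum_{v\notin S}\omega(h_v)D_v\mu_v.\tag{24}$$

If $\Delta_{vw}\ge1$, the arithmetic-geometric mean inequality and (17) give

$$\mu_v\le\tfrac1{48}e^{\Delta_{vw}/2}+12\mu_v^2e^{-\Delta_{vw}/2}\le\tfrac1{48}e^{\Delta_{vw}/2}+12\lambda_ve^{-\Delta_{vw}/4}.$$

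If $\Delta_{vw}<1$, then simply $\mu_v\le12\lambda_ve^{-\Delta_{vw}/4}$. Multiply these bounds by $c_{vw}$ and sum over $w$. Since $c_{vw}\le1$ and $\sum_we^{-\Delta_{vw}/4}\le16\eta(h_v)$,

$$D_v\mu_v\le\tfrac1{48}\sum_{w:\ \Delta_{vw}\ge1}c_{vw}e^{\Delta_{vw}/2}+192\,\lambda_v\eta(h_v).$$

Substituting into (24) and using (23) and (20), we obtain

$$A\le\frac A2+384\sum_{v\notin S}\frac{\lambda_v}{\sqrt{M(h_v)}}\le\frac A2+384\sqrt2\,\Lambda(u).$$

Since $A$ is finite, (22) follows.

*Step 4 – Combining the estimates.* The product of the three functions $M/J$, $\omega J$ and $\eta/\sqrt M$ is identically one. Hölder's inequality on $\mathcal X$, together with (18), (22) and (20), gives

$$|\mathcal X|\le\big(4\alpha\cdot1100\,\Lambda(u)\cdot2\sqrt n\big)^{1/3}\le21\big(\alpha\sqrt n\,\Lambda(u)\big)^{1/3}.$$

With (21), this proves (7). ∎

## Appendix B: Proof of Lemma 3

We bound the resistance between any two agents. In a clique of $b$ agents with unit resistances, a zero-sum demand vector $d$ can be routed with energy $\|d\|_2^2/b$. In particular, two agents in the same clique are at resistance $2/b$.

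For agents in different cliques, send a unit flow that puts $1/q$ on every connector between those cliques. Its energy has three parts.

- Each group of $q$ connectors uses energy $r/q$.
- In an intermediate clique, the demand is a difference of two probability vectors with entries at most $1/b+1/q$. Each is within squared distance $1/q$ of the uniform vector. The energy is therefore at most $4/(qb)\le r/q$.
- In each of the two end cliques, $\|d\|_2^2\le2$, so the energy is at most $1/2$.

The total is at most $2Nr/q+1\le4N\theta+1$.

Every other agent is within resistance $\theta+\nu_0$ of a clique agent. By the triangle inequality, all resistances are at most $4N\theta+1+2\theta+2\nu_0\le6N\theta+3\nu_0$. The resistance from a follower to $S$ is at most its resistance to any one leader. Summing over the followers proves the lemma. ∎

## Appendix C: Proof of Theorem 3

Use the parameters of Theorem 2(b) with $\alpha=n^2$, including the replacement of $\tau$ by $\max\{\tau,e^{60}\}$. The hypothesis on $Z$ implies $\tau\le n^3$, so $K\le\log n$. We have $N=\Theta(Z)$, and by choosing $C$ we can make $N/(k^2\log n)$ exceed any given constant.

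Since $N\ge\frac n{32}(K/\tau)^{1/3}$, we have $b\le8(\tau/K)^{1/3}$. Hence

$$\theta\ge\tfrac{12}{64}(\tau/K)^{1/3}\ge\tfrac{12}{64}4^K\ge32.$$

Thus $q=1$ and $r\le b$. In each clique, let the incoming and outgoing connectors use the same agent, called the *hub*. In each topology, the connectors then form a path $\Pi$ of $(N-1)r$ unit links. Every agent off $\Pi$ lies in a subgraph that hangs from one hub, at distance at most two from that hub.

*Proof of (a).* Rescale $\Pi$ to $[0,1]$. Let $x_i(v)$ be the position in $G_i$ of agent $v$, or of the hub from which it hangs. The construction gives $x_i(v)=v/n+O(K/N)$.

Let $\mathbf a$ be a list $a_1\le\dots\le a_k$ in $[0,1]$, with repetitions allowed. Define $\varrho_{\mathbf a}(x)=(1/d_-+1/d_+)^{-1}$, where $d_-$ and $d_+$ are the distances from $x$ to the nearest listed points on its left and right. A distance is infinite if there is no such point, and $\varrho_{\mathbf a}=0$ at the listed points. This function is $1$-Lipschitz, and

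$$\Gamma(\mathbf a):=\int_0^1\varrho_{\mathbf a}\,dx=\frac{a_1^2}2+\sum_{l=1}^{k-1}\frac{(a_{l+1}-a_l)^2}6+\frac{(1-a_k)^2}2.$$

Differentiating this expression shows that $\Gamma$ is $1$-Lipschitz in the maximum norm.

Let $\mathbf a$ list the positions of the leaders in $G_i$. The resistance from $v$ to $S$ is at least $(N-1)r\,\varrho_{\mathbf a}(x_i(v))$, as one sees by making the hubs of the leaders into leaders. It exceeds this value by at most $4$. For the latter bound, keep only $\Pi$ and shortest routes to it from $v$ and from the nearest leader on each side.

Summing over $v$ and using the two Lipschitz bounds gives

$$R(S|G_i)=\frac{n(N-1)r}2\big(\Gamma(S/n)+O(K/N)\big),\qquad i=1,2.\tag{25}$$

Here $S/n$ lists the numbers $s/n$ for $s\in S$, with repetitions if $|S|<k$, and the implied constant is absolute. Thus (25) also holds for $R_{worst}$ and $R_{avg}$.

Write $d=1-a_k$. Applying the Cauchy–Schwarz inequality to the other $k$ terms of $\Gamma$ gives

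$$\Gamma(\mathbf a)\ge\frac{d^2}2+\frac{(1-d)^2}{6k-4}\ge\frac1{6k-2}+\frac12\Big(d-\frac1{3k-1}\Big)^2.$$

The minimum $1/(6k-2)$ is attained when the two end intervals have length $1/(3k-1)$ and the inner intervals have length $3/(3k-1)$. Some leader set comes within $1/n$ of this value. On the other hand, $d<1/(6k)$ implies

$$\Gamma(\mathbf a)\ge\Big(1+\frac1{12k}\Big)\frac1{6k-2}.$$

For large $C$, the error term in (25) is an arbitrarily small multiple of $1/k^2$. Therefore any $S$ as in (a) contains only agents $s\le(1-1/(6k))n$. Their cells have index at most $N-N/(6k)+1$. Lemma 5 gives

$$R_{sw}(S,\sigma)\ge2^{N/(6k)-1-2K}/n^2\ge2^{N/(12k)},$$

which proves (a).

*Proof of (b).* Let $s^*$ be the last hub of $G_1$. In either topology, $s^*$ is within distance two of the last hub.

Start the walk anywhere at a switching time. Since $f_i\le1$, (16) gives $\mathbf EF_N\le5\cdot2^{-N}$. With probability at least $1/2$, therefore, $F_N<2^{4-N}$. In that event, the walk at time $N\tau$ lies on the last four connectors of the current topology or hangs from one of their hubs.

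Consider the sequence of jumps from there, with the topology held fixed. Any prescribed link is taken with probability at least $1/n$. From the $l$th inner agent of a connector, the walk exits at the forward end with probability $l/r$, and the expected number of jumps before it exits is $l(r-l)\le lr$. By Markov's inequality, it exits at the forward end within $2r^2$ jumps with probability at least $l/(2r)\ge1/n$.

Reaching $s^*$ takes at most eight prescribed links and four such passages. So it happens within $8+8r^2\le16r^2$ jumps with probability at least $n^{-12}$. The number of jumps in a holding period is independent of their directions and is Poisson with mean $\tau=\theta Kb^2/12\ge32r^2$. By Chebyshev's inequality, it is at least $16r^2$ with probability at least $1/2$.

Hence, in any interval of length $(N+2)\tau$, the walk visits $s^*$ with probability at least $n^{-12}/4$. This applies to the reversed signal as well, since that signal is also alternating. Lemma 1 with $\alpha=n^2$ now gives

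$$R_{sw}(\{s^*\},\sigma)\le2n^3\cdot4(N+2)\tau n^{12}\le n^{20}.\qquad∎$$
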